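\documentclass[11pt,leqno]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\newcommand{\M}{\mathcal{M}}

\title{Two Matroid Constraints for Controllability of Structured Descriptor Systems without Nonzero Fixed Modes:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a structured linear descriptor system, some coefficients are known constants and the others are independent free parameters. Clark, Alomair, Bushnell, and Poovendran gave two matroid constraints on a set of input nodes as a sufficient condition for controllability of such a system. Their proof rests on a theorem of Murota from the structure theory of mixed matrices. In this paper, we give a short direct proof. We count the unknowns in the equations for a left eigenvector, and conclude that its support is closed under reachability in the auxiliary graph. Murota's theorem carries a hypothesis on the constants that Clark et al.\ do not state, and a three-state example shows that their theorem is false if no hypothesis is made. We prove it in every case in which it is true: a solvable system that meets the two constraints is structurally controllable if and only if it has no nonzero uncontrollable mode common to all parameter values. Under Murota's hypothesis, which holds for consensus networks, double integrator networks, and networks of free parameters, the two constraints alone suffice.
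\end{abstract}

\section{Introduction}
\label{sec:intro}
A large network is usually steered through a small number of its nodes, and the choice of those nodes determines whether the network is controllable. When all nonzero coefficients of a state-space model are independent parameters, controllability can be read from a graph \cite{lin}, and inputs can be chosen by matching algorithms \cite{liu,olshevsky}. Physical models also contain exact constants, such as the entries of an incidence matrix, as well as algebraic equations. These features lead to descriptor systems in which fixed and free coefficients are mixed.

Clark, Alomair, Bushnell, and Poovendran \cite{clark} associate two matroids $\M_1$ and $\M_2$ with such a system, one for the mode at zero and one for the other modes. Their main structural result \cite[Theorem 3.9]{clark} states that the system is controllable whenever the set of non-input nodes is independent in both dual matroids. This result is what allows them to treat input selection as a matroid optimization problem.

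The difficulty lies in the nonzero modes, which move with the parameters. In \cite{clark} they are handled by quoting a criterion of Murota \cite[Theorem 4.7]{murota87}, so that a complete proof along those lines includes a substantial part of the theory of mixed matrices. The purpose of this paper is to replace that theory by an elementary count.

\subsection{Our Contributions}
We prove the two-matroid theorem from the rank test for controllability, linear algebra, and the fact that a field with $N$ generators cannot contain $N+1$ algebraically independent elements. The nonzero modes take two steps. Consider a left eigenvector with support $Y$. Each column in which the rows $Y$ contain no parameter gives a linear condition on the eigenvector, and each of the other columns can be solved for a parameter of its own. Comparing the two counts bounds the rank of a set of vectors attached to $Y$ (Lemma~\ref{lem:count}). For all eigenvalues outside a finite set determined by the constants, this bound implies that no path in the auxiliary graph leaves $Y$ for another state (Lemma~\ref{lem:closed}). Hence $Y$ contains an input node.

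The statement in \cite{clark} needs one correction. Murota assumes that every nonzero minor of the fixed part of the system pencil is a monomial. This assumption is not stated in \cite{clark}, and for arbitrary constants the theorem is false (Example~\ref{ex:fixed}). Theorem~\ref{thm:main} proves it under Murota's assumption. For arbitrary constants, the same theorem shows that the only possible obstruction is a nonzero \emph{fixed} uncontrollable mode, that is, one that is present for all parameter values.

We then recover, under Murota's assumption, the sharper graph condition used inside the proof in \cite{clark}, and we derive the reductions of input selection to matroid intersection and to two basis constraints. These reductions optimize over the input sets that meet the two constraints, which need not include every controlling set. We do not revisit the submodular approximation algorithms of \cite{clark}.

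\subsection{Related Work}
The closest earlier work is Murota's necessary and sufficient criterion \cite{murota87}, treated in detail in \cite[Chapter 6]{murotabook}. That approach brings the pencil to the combinatorial canonical form of a layered mixed matrix \cite{min}, uses irreducibility of determinants to identify the common factors of the maximal minors, and tests those factors by means of weighted cycles. Our proof uses no canonical form, factorization, or edge weights. It gives the sufficient conditions needed in \cite{clark}, and does not reprove Murota's full criterion.

Simpler arguments are known for more special models. For free state-space matrices, see the algebraic proof of Lin's theorem by Hosoe and Matsumoto \cite{hosoe} and the later simplification by Linnemann \cite{linnemann}. Belur and Sivasubramanian \cite{belur} give a matching condition for polynomial matrices with no fixed coefficients. State-space systems with dependent entries are treated in \cite{corfmat,anderson,zhang}. The distinction between fixed and parameter-dependent modes comes from that literature, and we follow the terminology of Zhang and Zhou \cite{zhang}.

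Several of our ingredients are classical. The auxiliary graph is due to Murota, and the two matroids to \cite{clark}. The rank identity in Lemma~\ref{lem:zero}, with its proof, goes back to Murota and Iri \cite{murotairi}. The passage from a tight rank inequality to a closed set is the usual exchange-graph argument of matroid intersection \cite[Chapter 41]{schrijver}. Counting dimensions after adjoining a null vector is a standard device in algebraic geometry. What we add is the observation that this count, made on the support of an eigenvector, can take the place of the structure theory.

\subsection{Organization}
Section~\ref{sec:prelim} introduces the model and the auxiliary graph. Section~\ref{sec:main} contains the proof of the main theorem. Section~\ref{sec:selection} gives its consequences for input selection, and Section~\ref{sec:cases} treats three special cases. Section~\ref{sec:conclusion} concludes.

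\section{Model and Preliminaries}
\label{sec:prelim}
This section fixes the model, recalls the standard facts that we use, and defines the auxiliary graph.

\subsection{System Model}
Let $V=\{1,\ldots,n\}$ be the set of states, let $S\subseteq V$ be the input set, and let $R=V\setminus S$. We study the system
\begin{equation}
\label{eq:system}
F\dot{\mathbf{x}}(t)=A\mathbf{x}(t)+E_S\mathbf{u}(t),\qquad F=Q_F+T_F,\quad A=Q_A+T_A,
\end{equation}
where the columns of $E_S$ are the unit vectors $e_i$, $i\in S$. The matrices $Q_F,Q_A\in\mathbb{R}^{n\times n}$ are fixed. The nonzero entries of $T_F$ and $T_A$ are distinct free parameters $\theta=(\theta_1,\ldots,\theta_p)$. We write
\[
P(s)=A-sF,\qquad Q(s)=Q_A-sQ_F,\qquad T(s)=T_A-sT_F,
\]
and let $X[I,J]$ denote the submatrix of $X$ with rows $I$ and columns $J$. Throughout, the system is assumed to be \emph{solvable}, meaning that $\det P(s)$ is not the zero polynomial.

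In \cite{clark}, the inputs either enter (\ref{eq:system}) through free gains, or replace the equations indexed by $S$ with $x_i=u_i$. For nonzero gains, all three descriptions impose the same equations on $\mathbf{x}$, namely those indexed by $R$. In each of them, the matrix in the rank test below has rank $|S|+\rank P(z)[R,V]$.

\subsection{Matroids}
We use the standard terminology of \cite{schrijver}, and write $X\in\M$ when $X$ is independent in $\M$. The column matroid of a matrix $L$ is denoted by $\M(L)$. A set is independent in the union $\M\vee\M'$ if it splits into an independent set of $\M$ and one of $\M'$. If $\M$ has ground set $V$ and rank function $\rho$, then its dual satisfies
\begin{equation}
\label{eq:dual}
V\setminus S\in\M^{\ast}\quad\Longleftrightarrow\quad \rho(S)=\rho(V).
\end{equation}

\subsection{Definitions of Controllability}
As in \cite{clark}, controllability means controllability within the set of reachable states. We use it only through the following classical test.

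\begin{theorem}[\cite{yip}]
\label{thm:pbh}
A solvable system $F\dot{\mathbf{x}}=A\mathbf{x}+B\mathbf{u}$ with real coefficients is controllable if and only if $\rank(A-zF\mid B)=n$ for every $z\in\mathbb{C}$.
\end{theorem}

\begin{definition}
A number $z\in\mathbb{C}$ is an \emph{uncontrollable mode} at $\theta\in\mathbb{R}^p$ if $y^{\top}P(z)=0$ for some nonzero $y\in\mathbb{C}^n$ whose support lies in $R$. The mode is \emph{fixed} if it is uncontrollable at every $\theta\in\mathbb{R}^p$. The system is \emph{structurally controllable} if it is solvable and controllable at some $\theta$.
\end{definition}

By Theorem~\ref{thm:pbh}, a solvable instance of (\ref{eq:system}) is controllable exactly when it has no uncontrollable mode.

Let $Z$ be the finite set consisting of $0$ and the roots of those minors of $Q(s)$ that are not identically zero. Murota's assumption \cite{murota87,murotabook}, which expresses consistency of physical dimensions, is that
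\begin{equation}
\label{eq:D}
\tag{D}
\text{every nonzero minor of $Q(s)$ is a monomial in $s$, that is, } Z=\{0\}.
\end{equation}
We assume (\ref{eq:D}) only where we say so.

Let $K$ be the subfield of $\mathbb{C}$ generated by $Z$ and the entries of $Q_A$ and $Q_F$. We call $\theta\in\mathbb{R}^p$ \emph{generic} if its entries are algebraically independent over $K$. Almost every $\theta$ is generic, since there are countably many nonzero polynomials over $K$ and each vanishes on a null subset of $\mathbb{R}^p$. The system is solvable at every generic $\theta$. We use the following basic property of transcendence degree \cite[Chapter VIII]{lang}: \emph{if a field generated over $K$ by $N$ elements contains $p$ elements that are algebraically independent over $K$, then $p\le N$.}

\subsection{Auxiliary Graph Construction}
\label{subsec:graph}
Introduce symbols $w_1,\ldots,w_n$ and $x_1,\ldots,x_n$, and attach a row vector to each: $\omega_s(w_i)$ is row $i$ of $Q(s)$, and $\omega_s(x_j)=e_j^{\top}$. For $i\in V$, let $N(i)$ consist of $w_i$ and of those $x_j$ for which $T_A$ or $T_F$ has a parameter in position $(i,j)$. Then
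\begin{equation}
\label{eq:row}
\text{row $i$ of }P(s)\;=\;\omega_s(w_i)+\sum_{x_j\in N(i)}T(s)_{ij}\,\omega_s(x_j).
\end{equation}

A \emph{matching at} $\sigma\in\mathbb{R}$ is a choice of $m(i)\in N(i)$, for each $i\in V$, such that the $n$ vectors $\omega_\sigma(m(i))$ form a basis. By (\ref{eq:row}) and multilinearity of the determinant, a matching exists whenever $\det P(\sigma)$ is not identically zero in $\theta$. This excludes at most $n$ values of $\sigma$. The construction in \cite{clark} takes $\sigma=1$. Under (\ref{eq:D}) that choice is always available, because the determinant of the vectors $\omega_s(m(i))$ is, up to sign, a minor of $Q(s)$ (the empty minor being $1$).

Fix any such $\sigma$ and $m$. The directed graph $G$ has as vertices the states and the $2n$ symbols. Its edges are
\begin{enumerate}
\item[(E1)] $i\to v$, for $i\in V$ and $v\in N(i)\setminus\{m(i)\}$;
\item[(E2)] $m(i)\to i$, for $i\in V$;
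\item[(E3)] $v\to m(k)$, for a symbol $v\notin m(V)$, whenever $\omega_\sigma(m(k))$ has a nonzero coefficient in the expansion of $\omega_\sigma(v)$ in the basis.
\end{enumerate}

A set $Y\subseteq V$ is \emph{closed} if it contains every state that can be reached from it in $G$. A \emph{terminal class} is a minimal nonempty closed set. Intersections of closed sets are closed, so the terminal classes are disjoint. The number $\rho_2(S)$ of terminal classes that meet $S$ is therefore the rank function of a partition matroid $\M_2$. By (\ref{eq:dual}),
\begin{equation}
\label{eq:M2}
R\in\M_2^{\ast}\quad\Longleftrightarrow\quad R\text{ contains no nonempty closed set}.
\end{equation}
Equivalently, every state has a path to $S$, where paths of length zero are allowed.

\begin{remark}
The graph $G$ is the graph $G'$ of \cite[Section 2.4 and Lemma 3.5]{clark}. Our vertices $i,w_i,x_j$ are their $w_i^T,w_i^Q,x_j^Q$, with $i$ indexing equations, and we omit their isolated vertices $x_j^T$. The constraint in \cite{clark} is that \emph{every} vertex have a path to $\{w_i^T:i\in S\}$, which implies ours. The classes to be met are described there as those with no incoming edges. Since the paths must end in $S$, we read this as no outgoing edges.
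\end{remark}

\section{Mapping Controllability to Matroid Constraints}
\label{sec:main}
We treat the mode at zero first and the nonzero modes second, and then combine the two.

\subsection{The Zero Mode}
Let $T_B(S)$ be the diagonal matrix with a new free parameter in position $(i,i)$ for each $i\in S$, and zeros elsewhere. The matroid $\M_1$ is defined in \cite{clark} by the function
\[
\rho_1(S)=\rank\bigl(\M(I\mid Q_A\mid 0)\vee\M(I\mid T_A\mid T_B(S))\bigr)-\rank\bigl(\M(I\mid Q_A)\vee\M(I\mid T_A)\bigr).
\]
In this subsection, the parameters are indeterminates.

\begin{lemma}
\label{lem:zero}
We have $\rho_1(S)=\rank(A\mid E_S)-\rank A$. This is the rank function of a matroid $\M_1$, and $R\in\M_1^{\ast}$ if and only if $0$ is not a fixed uncontrollable mode.
\end{lemma}

\begin{proof}
Let $Q_0$ be a real matrix with $n$ rows, and let $T_0$ be a matrix of the same size whose nonzero entries are distinct indeterminates. Let $D$ be a diagonal matrix of new indeterminates. By block elimination,
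\[
L=\begin{pmatrix} I & Q_0\\ -D & DT_0\end{pmatrix}
\]
has rank $n+\rank(Q_0+T_0)$. The nonzero entries in the lower half of $L$ are algebraically independent over $\mathbb{R}$. When a minor of $L$ is expanded along its lower rows, terms with different column sets have no monomial in common, and so cannot cancel. Thus a set of columns is independent in $L$ exactly when it splits into a set independent in the upper half and a set independent in the lower half. In other words, $\M(L)=\M(I\mid Q_0)\vee\M(I\mid T_0)$. Applying this to both terms of $\rho_1$ gives the formula.

The formula says that $\rho_1(S)$ is the rank of the vectors $e_i$, $i\in S$, modulo the column space of $A$, which is a matroid rank function. By (\ref{eq:dual}), $R\in\M_1^{\ast}$ if and only if $\rank(A\mid E_S)=n$, and this holds if and only if the rows of $A[R,V]$ are independent at some $\theta$.
\end{proof}

\subsection{The Nonzero Modes}
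The next lemma is the central step.

\begin{lemma}
\label{lem:count}
Let $\theta$ be generic, let $z\neq0$, and let $y\neq0$ satisfy $y^{\top}P(z)=0$. Let $Y$ be the support of $y$, and let $C$ be the set of columns that contain a parameter in some row of $Y$. Then
\[
|C|+\rank Q(z)[Y,V\setminus C]\le|Y|.
\]
\end{lemma}

\begin{proof}
Put $q=\rank Q(z)[Y,V\setminus C]$. The columns outside $C$ give the equations
\[
\sum_{i\in Y}y_i\,Q(z)_{ij}=0\qquad(j\notin C),
\]
a linear system of rank $q$ over $K(z)$. Hence $q$ of the entries $y_i$, $i\in Y$, are $K(z)$-linear combinations of the other $|Y|-q$. Since $y\ne0$, there is at least one entry of the latter kind, and we scale $y$ to make it equal to $1$. The field $K(z,y)$ is then generated over $K$ by $z$ and $|Y|-q-1$ entries of $y$, that is, by $|Y|-q$ elements.

For each $j\in C$, choose one parameter in a position $(i,j)$ with $i\in Y$. The equation $(y^{\top}P(z))_j=0$ contains no other chosen parameter, and it is linear in this one, with coefficient $y_i$ or $-zy_i$. The coefficient is nonzero, so the equation can be solved for the chosen parameter. It follows that all $p$ parameters lie in the field generated over $K(z,y)$ by the $p-|C|$ parameters that were not chosen. Since $\theta$ is generic,
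\[
p\le(|Y|-q)+(p-|C|).\qedhere
\]
\end{proof}

We now interpret this inequality in the graph $G$.

\begin{lemma}
\label{lem:closed}
Let $\theta$ be generic, let $z\notin Z$, and let $y\ne0$ satisfy $y^{\top}P(z)=0$. Then the support $Y$ of $y$ is closed.
\end{lemma}

\begin{proof}
Let $N(Y)=\bigcup_{i\in Y}N(i)$, and let $W$ be the span of the vectors $\omega_\sigma(v)$, $v\in N(Y)$. These vectors are the rows of $Q(\sigma)$ indexed by $Y$ and the unit vectors indexed by $C$. Since $z\notin Z$, every minor of $Q(s)$ that is nonzero at $\sigma$ is nonzero at $z$. Lemma~\ref{lem:count} therefore gives
\[
\dim W=|C|+\rank Q(\sigma)[Y,V\setminus C]\le|C|+\rank Q(z)[Y,V\setminus C]\le|Y|.
\]
Thus the $|Y|$ independent vectors $\omega_\sigma(m(k))$, $k\in Y$, form a basis of $W$.

Consequently, no edge leaves $Y\cup N(Y)$. An edge (E1) from $Y$ ends in $N(Y)$. An edge (E2) from $m(k)\in N(Y)$ ends in $Y$, because $\omega_\sigma(m(k))\in W$ forces $k\in Y$. An edge (E3) from $v\in N(Y)$ ends in $m(Y)\subseteq N(Y)$, because $\omega_\sigma(v)\in W$.
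\end{proof}

\subsection{The Two-Matroid Theorem}
Lemmas~\ref{lem:zero} and~\ref{lem:closed} together give the main result.

\begin{theorem}
\label{thm:main}
Let the system (\ref{eq:system}) be solvable, and suppose that $R=V\setminus S\in\M_1^{\ast}\cap\M_2^{\ast}$.
\begin{enumerate}
\item[(a)] If (\ref{eq:D}) holds, then the system is controllable from $S$ for almost all $\theta$.
\item[(b)] For arbitrary $Q_A$ and $Q_F$, the system is structurally controllable from $S$ if and only if it has no nonzero fixed uncontrollable mode. In that case it is controllable for almost all $\theta$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\theta$ be generic, and let $z$ be an uncontrollable mode at $\theta$. If $z\notin Z$, then Lemma~\ref{lem:closed} yields a nonempty closed subset of $R$, contrary to (\ref{eq:M2}). Hence $z\in Z\subseteq K$. The maximal minors of $P(z)[R,V]$ are then polynomials over $K$ in the parameters. They vanish at a generic point, so they vanish identically, and $z$ is fixed. By Lemma~\ref{lem:zero}, $z\ne0$.

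Thus every uncontrollable mode at a generic $\theta$ is fixed and lies in $Z\setminus\{0\}$. By Theorem~\ref{thm:pbh}, this proves (a) and the sufficiency in (b). Conversely, a fixed uncontrollable mode violates the rank test at every $\theta$.
\end{proof}

The obstruction in part (b) does occur, so \cite[Theorem 3.9]{clark} cannot hold for arbitrary constants.

\begin{example}
\label{ex:fixed}
Let $F=I$, $S=\{3\}$, and
\[
A=\begin{pmatrix}-1&0&a\\0&-1&b\\c&d&-1\end{pmatrix},
\]
with $a,b,c,d$ free. Here $Q(s)=-(1+s)I$, and $m(i)=w_i$ is a matching at $\sigma=1$. The graph $G$ consists of the paths $i\to x_j\to w_j\to j$ for $(i,j)=(1,3),(2,3),(3,1),(3,2)$. It is strongly connected, so $R=\{1,2\}\in\M_2^{\ast}$ under either orientation convention. The first two rows of $A$ are independent, so $R\in\M_1^{\ast}$. However, the first two rows of $P(-1)$ are $(0,0,a)$ and $(0,0,b)$. Hence $-1$ is uncontrollable for all parameter values.
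\end{example}

\section{Consequences for Input Selection}
\label{sec:selection}
The proof of the main theorem is complete. In this section we show that the same lemmas supply the sharper graph condition of \cite{clark}, and we derive the optimization formulations.

\subsection{Reaching Only the Cycles}
The condition in \cite[Lemma 3.5]{clark} asks for a path to $S$ only from the vertices on cycles. Call a state $i$ \emph{cyclic} if it lies on a directed cycle of $G$, or if $m(i)=x_j$ and both $T_A$ and $T_F$ have a parameter in position $(i,j)$. The second case is a cycle of length two when each parameter is given its own edge. The scalar system $f\dot x=ax$ with $S=\emptyset$ shows that it must be included.

\begin{proposition}
\label{prop:cycles}
Assume (\ref{eq:D}) and take $\sigma=1$. If $R\in\M_1^{\ast}$ and every cyclic state has a path to $S$, then the system is controllable from $S$ for almost all $\theta$.
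\end{proposition}

\begin{proof}
Let $\theta$ be generic, and suppose that $y^{\top}P(z)=0$, where $y$ has nonempty support $Y\subseteq R$. By Lemma~\ref{lem:zero} and genericity, $z\ne0$. By Lemma~\ref{lem:closed}, $Y$ is closed, and so it contains no cyclic state.

By (\ref{eq:D}), the same minors of $Q(s)$ vanish at $z$ and at $1$. Hence the vectors $\omega_z(m(k))$ form a basis, and by Cramer's rule the coordinates of each $\omega_z(v)$ have the same zero pattern as at $s=1$. Let $X_{ik}$ be the coordinate of row $i$ of $P(z)$ on $\omega_z(m(k))$. In (\ref{eq:row}), a symbol other than $m(i)$ contributes to $X_{ik}$ only if $G$ has a path of positive length from $i$ to $k$. The symbol $m(i)$ contributes only to $X_{ii}$, and for $i\in Y$ its contribution is $1$, $\theta_l$, or $-z\theta_l$ for some $l$. Since no state of $Y$ lies on a cycle, $Y$ can be ordered so that $X[Y,Y]$ is triangular with nonzero diagonal. This contradicts $y^{\top}X=0$.
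\end{proof}

\subsection{Minimum-Size Selection and Joint Performance}
Call $S$ \emph{certified} if $V\setminus S\in\M_1^{\ast}\cap\M_2^{\ast}$. Under (\ref{eq:D}), every certified set makes the system structurally controllable. The following reductions are those of \cite[Sections 3.2 and 3.3]{clark}. We use Edmonds' theorems that, given independence oracles for two matroids, a largest common independent set and the rank of their union can be computed in polynomial time \cite[Chapters 41 and 42]{schrijver}.

\begin{corollary}
\label{cor:selection}
Let the system be solvable.
\begin{enumerate}
\item[(a)] If $Q_A$ and $Q_F$ are rational, a smallest certified set can be found in polynomial time.
\item[(b)] Suppose that $k\le n$ and that some certified set has size at most $k$. Then the certified sets of size $k$ are the common bases of two matroids. Any nondecreasing set function attains its maximum over certified sets of size at most $k$ at one of these common bases.
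\end{enumerate}
\end{corollary}

\begin{proof}
(a) A matching at $\sigma$ is a common independent set of size $n$ of a partition matroid and a linear matroid on the pairs $(i,v)$, $v\in N(i)$. One exists for some $\sigma\in\{1,\ldots,n+1\}$. Once it is found, Gaussian elimination and graph search give $G$ and $\rho_2$. The function $\rho_1$ is computed from its definition, since each union there is of a rational linear matroid and a transversal matroid. By (\ref{eq:dual}) we have independence oracles for $\M_1^{\ast}$ and $\M_2^{\ast}$. The complement of a largest common independent set is a smallest certified set.

(b) Let $r_l\le k$ be the rank of $\M_l$, and let $U_r$ be the uniform matroid of rank $r$ on $V$. The bases of $\M_l\vee U_{k-r_l}$ are the sets of size $k$ that contain a basis of $\M_l$. With (\ref{eq:dual}), this gives the first claim. The second holds because supersets of certified sets are certified.
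\end{proof}

The minimum in (a) is taken over certified sets, and \cite[Lemma 3.10]{clark} should be read in the same way. Terasaki and Sato \cite[Theorem 3]{terasaki} showed that finding a smallest set among \emph{all} those that make (\ref{eq:system}) structurally controllable is NP-hard, already when $Q_A=Q_F=0$.

\section{Special Cases}
\label{sec:cases}
We check (\ref{eq:D}) for the three models studied in \cite[Section 5]{clark}, so that Theorem~\ref{thm:main}(a) and Proposition~\ref{prop:cycles} apply to each. It suffices to write $Q(s)=D_1(s)Q(1)D_2(s)$, where $D_1$ and $D_2$ are diagonal matrices of integer powers of $s$. Each minor of $Q(s)$ is then a constant times a power of $s$.

\subsection{Linear Consensus Dynamics}
With one state for each node and each edge, and with $H$ the edge--node incidence matrix, the fixed part of the pencil is
\[
Q(s)=\begin{pmatrix}-sI&H^{\top}\\H&0\end{pmatrix}=\diag(sI,I)\;Q(1)\;\diag(I,s^{-1}I).
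\]

\subsection{Double Integrator Dynamics}
With positions and velocities as states and with free coupling gains, the fixed part is
\[
Q(s)=\begin{pmatrix}-sI&I\\0&-sI\end{pmatrix}=\diag(sI,s^{2}I)\;Q(1)\;\diag(I,s^{-1}I).
\]

\subsection{Networks of Free Parameters}
If $F=I$ and $Q_A=0$, then $Q(s)=-sI$. With $\sigma=1$ and $m(i)=w_i$, a set $Y$ is closed exactly when $A[Y,V\setminus Y]=0$. If such a set is nonempty and lies in $R$, then a left eigenvector of $A[Y,Y]$, extended by zeros, exhibits an uncontrollable mode at any given $\theta$. Together with Lemma~\ref{lem:zero}, this shows that here the two constraints are also necessary. We recover the structural controllability theorem of Lin \cite{lin}, in its form for inputs that each act on one state.

\section{Conclusions}
\label{sec:conclusion}
We gave a direct proof of the two-matroid condition of Clark, Alomair, Bushnell, and Poovendran under the hypothesis that it requires. For generic parameters, the support of a left eigenvector is closed in the auxiliary graph unless the eigenvalue lies in a finite set determined by the constants. Under Murota's assumption this set is $\{0\}$, and the first matroid rules out the mode at zero. For arbitrary constants, the two constraints give structural controllability exactly when there is no nonzero fixed uncontrollable mode.

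\begin{thebibliography}{99}

\bibitem{anderson}
B.~D.~O. Anderson and H.-M. Hong, \emph{Structural controllability and matrix nets}, Internat. J. Control, 35 (1982), pp.~397--416.

\bibitem{belur}
M.~N. Belur and S.~Sivasubramanian, \emph{Structural controllability: an undirected graph approach}, arXiv:1006.5207, 2010.

\bibitem{clark}
A.~Clark, B.~Alomair, L.~Bushnell, and R.~Poovendran, \emph{Input selection for performance and controllability of structured linear descriptor systems}, arXiv:1412.3868, 2014. Statement numbers refer to this version.

\bibitem{corfmat}
J.-P. Corfmat and A.~S. Morse, \emph{Structurally controllable and structurally canonical systems}, IEEE Trans. Automat. Control, 21 (1976), pp.~129--131.

\bibitem{hosoe}
S.~Hosoe and K.~Matsumoto, \emph{On the irreducibility condition in the structural controllability theorem}, IEEE Trans. Automat. Control, 24 (1979), pp.~963--966.

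\bibitem{lang}
S.~Lang, \emph{Algebra}, revised 3rd ed., Springer, New York, 2002.

\bibitem{lin}
C.-T. Lin, \emph{Structural controllability}, IEEE Trans. Automat. Control, 19 (1974), pp.~201--208.

\bibitem{linnemann}
A.~Linnemann, \emph{A further simplification in the proof of the structural controllability theorem}, IEEE Trans. Automat. Control, 31 (1986), pp.~638--639.

\bibitem{liu}
Y.-Y. Liu, J.-J. Slotine, and A.-L. Barab\'asi, \emph{Controllability of complex networks}, Nature, 473 (2011), pp.~167--173.

\bibitem{murota87}
K.~Murota, \emph{Refined study on structural controllability of descriptor systems by means of matroids}, SIAM J. Control Optim., 25 (1987), pp.~967--989.

\bibitem{murotabook}
K.~Murota, \emph{Matrices and Matroids for Systems Analysis}, Springer, Berlin, 2000.

\bibitem{murotairi}
K.~Murota and M.~Iri, \emph{Structural solvability of systems of equations: a mathematical formulation for distinguishing accurate and inaccurate numbers in structural analysis of systems}, Japan J. Appl. Math., 2 (1985), pp.~247--271.

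\bibitem{min}
K.~Murota, M.~Iri, and M.~Nakamura, \emph{Combinatorial canonical form of layered mixed matrices and its application to block-triangularization of systems of linear/nonlinear equations}, SIAM J. Algebraic Discrete Methods, 8 (1987), pp.~123--149.

\bibitem{olshevsky}
A.~Olshevsky, \emph{Minimum input selection for structural controllability}, arXiv:1407.2884, 2014.

\bibitem{schrijver}
A.~Schrijver, \emph{Combinatorial Optimization: Polyhedra and Efficiency}, Springer, Berlin, 2003.

\bibitem{terasaki}
S.~Terasaki and K.~Sato, \emph{Minimal controllability problems on linear structural descriptor systems}, IEEE Trans. Automat. Control, 67 (2022), pp.~2522--2528; arXiv:2011.04159.

\bibitem{yip}
E.~L. Yip and R.~F. Sincovec, \emph{Solvability, controllability, and observability of continuous descriptor systems}, IEEE Trans. Automat. Control, 26 (1981), pp.~702--707.

\bibitem{zhang}
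Y.~Zhang and T.~Zhou, \emph{Structural controllability of a networked dynamic system with LFT parameterized subsystems}, arXiv:1806.03479, 2018.

\end{thebibliography}

\end{document}
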